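# Accumulation of Client Drift under Biased Participant Selection: Near-Tight Convergence Criteria for Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a federated learning (FL) scheduler selects participants and their numbers of local iterations, it introduces two errors: the selected gradient is biased, and the local models drift. In this paper, the joint effect of these errors on the final model is analyzed. The losses are convex and $\beta$-smooth, local gradients are exact, the learning rate is at most $1/\beta$, and the gradient divergence is bounded. The selection bias is a relative error $\xi<1$ along the trajectories of an auxiliary model. For every schedule, a bound is proved in which the drifts add up in the Lorentz norm $\ell_{p,1}$, where $p=2/(1+\sqrt{1-\xi^2})$. For learning rate $1/\beta$, fixed $\xi$, and unrestricted dimension, the bound is tight for every schedule up to a factor $O(\log^2T)$, where $T$ is the total number of local iterations. It is tight up to a constant when the drift bounds have boundedly many scales. In the same setting, with a common divergence bound and at least a doubly logarithmic number of aggregations, an explicit tapered schedule is optimal among all schedules up to a constant.

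**Index Terms**—Federated learning, participant selection, client drift, local iterations, convergence analysis

## 1 Introduction

Federated learning (FL) allows mobile devices to train a common model while their data stay local [2]. In an edge network, only some devices can be reached in each interval, and uploading a model is expensive. A scheduler must therefore decide which devices participate and how many local iterations they conduct before each aggregation.

Both decisions cause errors. The participants' average gradient differs from the global gradient. Moreover, the aggregated model drifts away from the model that centralized training on the participants' data would produce. A scheduler needs a convergence criterion that accounts for both errors.

Zhang, Chen, Zhou, Wang, and Lin [1, Theorem 1] state such a criterion for convex, $\rho$-Lipschitz, $\beta$-smooth losses and a relative selection error $\xi$. After $I$ intervals with $N_i$ local iterations and gradient divergence $\delta_i$, their bound on the loss-value gap $\zeta$ is

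$$\zeta\le\Big[\sum_{i=1}^I\Big(\frac{N_i\kappa(1-\xi)}{2\beta}-\frac{\rho\psi_i}{\zeta^2}\Big)\Big]^{-1},\qquad \psi_i=\frac{\delta_i}{\beta}\big((1+\eta\beta)^{N_i}-1\big)-\eta\delta_iN_i. \tag{1}$$

Here $\eta$ is the learning rate, and $\kappa^{-1/2}$ is the largest distance to the optimum at the start of an interval.

This criterion has three limitations. First, $\kappa$ is unknown before training ends. Second, $\psi_i$ grows exponentially in $N_i$. Third, early and late drifts are charged equally, although later iterations can repair only the early ones.

These limitations are removed in this paper. Under Assumptions 1–3 of Section 3, and with $c=\sqrt{1-\xi^2}$, the contributions are as follows.

- An explicit bound on the final gap is proved for every schedule (Theorem 1). In this bound, $n$ drifts of size $d$ act like one displacement of size about $dn^{(1+c)/2}$, whose cost is divided by $S^c$ when $S$ iterations remain. A second form, in terms of the trajectory radius, sharpens the drift term of Eq. (1).
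- For $\eta=1/\beta$, fixed $\xi$, and unrestricted dimension, the bound is shown to be tight for every schedule up to $O(\log^2T)$ (Theorem 2). For equal intervals and equal divergence bounds, the worst-case gap is determined up to a constant (Corollary 1).
- In that setting, with a common divergence bound $\delta$, initial distance $D$, and $I\ge2\log_2\log_2(2+\beta D/\delta)$, an order-optimal schedule is given in closed form (Theorem 3).

Section 2 reviews earlier work, and Section 3 gives the model. The bounds are presented in Section 4 and applied to scheduling in Section 5. Section 6 discusses their scope, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

The closest FL results are [1] and its predecessor by Wang et al. [3], from which the auxiliary model and the gradient divergence are taken. The analysis in [3] covers full participation and equal intervals. For full participation, sharper upper and lower bounds are given in [4]–[7], and varying numbers of local iterations are studied in [8]. Biased selection is analyzed in [9] for strongly convex losses and in [10] in terms of gradient norms. These results do not determine the final gap of a given schedule under relative selection error.

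The problem is also related to inexact gradient methods. Without relative error, absolute errors are known to enter convex bounds through their plain sum [11]. This is the limit $\xi\to0$ of the norm used below. Relative errors go back to Polyak [12], and gradient-norm guarantees for smooth convex functions are derived in [13]. Combined relative and absolute errors are treated in [14]–[16], with one tolerance for the absolute error, and oracle complexity under purely relative error is studied in [17]. In FL, the absolute errors are sparse and unequal, and their positions are set by the scheduler. To our knowledge, matching bounds for such patterns in the presence of relative error have not been given.

Several known ideas are used in the proofs. Comparing an iterate with earlier iterates is a standard device in last-iterate analysis [18], [19]. The way these comparisons are merged resembles the pool-adjacent-violators algorithm [20]. Huber functions are classical hard instances [21], and asymmetric piecewise quadratics are used to create drift in [4], [5].

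## 3 System Model

### 3.1 Local Training and Aggregation

Device $m$ has a loss $F_m$ on a Euclidean space. The global loss $F$ is the average of all $F_m$, weighted by dataset size. In interval $i\in\{1,\dots,I\}$, an arbitrary nonempty set of participants is selected. Their weights $\pi_{m,i}$ are proportional to dataset size and sum to one. Let $\bar F_i=\sum_m\pi_{m,i}F_m$.

Each participant starts from the global model $\omega_{i-1}$ and conducts $N_i\ge1$ gradient steps on its own loss with learning rate $\eta$. The weighted average of the resulting models is $\omega_i$. The auxiliary model is defined by

$$v_i(0)=\omega_{i-1},\qquad v_i(n+1)=v_i(n)-\eta\nabla\bar F_i(v_i(n)).$$

The points $v_i(n)$ with $0\le n<N_i$ are called *auxiliary points*.

### 3.2 Properties of the Losses and the Selection

**Assumption 1.** Each $F_m$ is convex and $\beta$-smooth, and $0<\eta\le1/\beta$. The loss $F$ has a minimizer $\omega^*$ with $\|\omega_0-\omega^*\|\le D$, where $D>0$.

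**Assumption 2.** Each participant in interval $i$ satisfies $\|\nabla F_m-\nabla\bar F_i\|\le\delta_{m,i}$ everywhere, and $\sum_m\pi_{m,i}\delta_{m,i}\le\delta_i$.

**Assumption 3.** For some $\xi\in(0,1)$, every auxiliary point $v$ of interval $i$ satisfies

$$\|\nabla F(v)-\eta\beta\nabla\bar F_i(v)\|\le\xi\|\nabla F(v)\|. \tag{2}$$

These are the conditions of [1], with the learning-rate restriction of [3]. Lipschitz continuity is dropped, and Eq. (2) is required only at auxiliary points.

Let $R$ bound the distance from every auxiliary point to $\omega^*$. If Eq. (2) holds everywhere, then $\nabla\bar F_i(\omega^*)=0$, so auxiliary steps do not increase this distance. In that case one can take $R=\kappa^{-1/2}$.

**TABLE 1. Notation**

| Symbol | Definition |
|---|---|
| $c$, $p$ | $c=\sqrt{1-\xi^2}$ and $p=2/(1+c)$ |
| $T$ | $N_1+\dots+N_I$ |
| $S_i$ | $1+N_{i+1}+\dots+N_I$, for $0\le i\le I$ |
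| $d_0$ | $D$ |
| $d_i$, $i\ge1$ | $\eta\delta_i\min\{N_i,\ \eta\beta N_i(N_i-1)/2\}$ |

Throughout, $C$ and the constants hidden in $O(\cdot)$, $\gtrsim$, and $\asymp$ depend only on $\xi$.

## 4 Theoretical Study of Drift Accumulation

In this section, the convergence criteria are stated first. Their tightness is then established, and they are compared with Eq. (1).

### 4.1 Convergence Criteria

The drift of one interval is bounded by a standard argument.

**Lemma 1.** *For $i\ge1$, $\|\omega_i-v_i(N_i)\|\le d_i\le\psi_i$.*

*Proof:* A gradient step on $F_m$ is nonexpansive. By induction, the model of participant $m$ after $n$ steps is within $n\eta\delta_{m,i}$ of $v_i(n)$. Averaging gives the first term in $d_i$. By smoothness, step $n+1$ changes the difference between the averaged model and the auxiliary model by at most $\eta\beta\cdot n\eta\delta_i$. Summing gives the second term, which is the first nonzero term in the binomial expansion of $\psi_i$. □

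For a finite sequence $x$ with absolute values $x_1^*\ge x_2^*\ge\cdots$, define the Lorentz norm

$$\|x\|_{p,1}=\sum_l x_l^*\,l^{-(1-c)/2}.$$

Put $\Lambda_i=\|(d_i,\dots,d_I)\|_{p,1}$, $\Lambda_{I+1}=0$, and

$$B_j=\sum_{i=j}^I\frac{\Lambda_i^2-\Lambda_{i+1}^2}{S_i^{\,c}}. \tag{3}$$

**Theorem 1.** *Under Assumptions 1–3, every schedule satisfies*

$$F(\omega_I)-F(\omega^*)\le\frac{162\,\beta}{c^5}B_0. \tag{4}$$

*Moreover, for every $0\le j<I$,*

$$F(\omega_I)-F(\omega^*)\le\frac{8\beta R^2}{c^2(S_j-1)}+\frac{1134\,\beta}{c^5}B_{j+1}. \tag{5}$$

*Proof:* After a large drift, the iterates are compared with the point just before that drift. Once its effect has decayed to the level of earlier drifts, the comparisons are merged. The $p$-th powers of these levels obey an approximate conservation law, which yields the Lorentz norm. The complete argument is in Appendix A. □

Eq. (4) contains none of $\kappa$, $\zeta$, and $\rho$. Two properties of $B_0$ are needed below. First, summation by parts gives

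$$B_0=\frac{\Lambda_0^2}{S_0^c}+\sum_{i=1}^I\Lambda_i^2\big(S_i^{-c}-S_{i-1}^{-c}\big). \tag{6}$$

Hence, for fixed $S_i$, $\sqrt{B_0}$ is a monotone norm of $(d_0,\dots,d_I)$ and is at most $\sum_id_i$.

Second, suppose that this vector equals $d$ at indices $i_1>\dots>i_J$ and vanishes elsewhere. Then $\Lambda_{i_l}\le2dl^{(1+c)/2}$, and the $l$-th increment of the norm is $dl^{-(1-c)/2}$. Therefore

$$B_0\le4d^2\sum_{l=1}^J(l/S_{i_l})^c. \tag{7}$$

### 4.2 Tightness for Every Schedule

Fix $\eta=1/\beta$ and the parameters $\xi,D,N_i,\delta_i$. Let $G$ be the supremum of the final gap over all dimensions, devices, and selections that satisfy Assumptions 1–3. Let $G_R$ be the same supremum with the radius bound $R$ also imposed.

**Lemma 2.** *Let $I\ge i_1>\dots>i_J\ge0$ and $0<d\le\min_ld_{i_l}$. There is a system with Lipschitz losses that satisfies Assumptions 1–3 with $\eta=1/\beta$, and for which*

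$$F(\omega_I)-F(\omega^*)\gtrsim\beta d^2\sum_{l=1}^J(l/S_{i_l})^c.$$

*Its auxiliary points lie within $CdJ^{(1+c)/2}S_{i_J}^{(1-c)/2}$ of $\omega^*$. They all equal $\omega^*$ if the only chosen index is $I$.*

*Proof:* The selection bias is used to convert each drift into a slowly decaying component of the model. See Appendix B. □

**Theorem 2.** *Let $\eta=1/\beta$, and let $H$ be the number of ranges $[2^e,2^{e+1})$, $e\in\mathbb Z$, that contain at least one of $d_0,\dots,d_I$. For every schedule,*

$$\frac{\beta B_0}{C\min\{H,\log_2(T+1)\}^2}\le G\le C\beta B_0.$$

*Proof:* The upper bound is Eq. (4). For the lower bound, split $(d_0,\dots,d_I)$ according to the $H$ ranges. By Eq. (7) and Lemma 2, each part has norm $\sqrt{B_0}$ at most $C\sqrt{G/\beta}$. The triangle inequality gives the bound with $H$.

Next, let $d_{\max}=\max_id_i$. The entries below $d_{\max}/(T+1)^2$ sum to at most $d_{\max}/(T+1)$. This is at most $C\sqrt{G/\beta}$, by Lemma 2 with one index. The other entries occupy $O(\log_2(T+1))$ ranges, and the same argument applies. □

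### 4.3 Intervals of Equal Length

**Corollary 1.** *Let $N_i=N$ and $d_i=d$ for all $i\ge1$. For $\eta=1/\beta$ and $R>0$,*

$$G_R\asymp\beta\Big[\min\Big\{\frac{D^2}{T^c},\frac{R^2}{T}\Big\}+\min\Big\{\frac{Id^2}{N^c},\frac{Rd}{N^{(1+c)/2}}\Big\}+d^2\Big]. \tag{8}$$

*The upper bound on the gap holds for every $\eta\le1/\beta$.*

*Proof:* The calculation in Eq. (7) gives $B_{I-J+1}=O(d^2+Jd^2/N^c)$. Since $\Lambda_0\le D+\Lambda_1$, we also have $B_0\le2D^2/T^c+2B_1$. Let $J^*=R/(dN^{(1-c)/2})$, with $J^*=\infty$ if $d=0$. If $J^*\ge I$, use the better of Eq. (4) and Eq. (5) with $j=0$. Otherwise, use Eq. (5) with $j=I-\lceil J^*\rceil$.

For the lower bound, apply Lemma 2 three times. Index $0$, with size $\min\{D,R/(CT^{(1-c)/2})\}$, gives the first term. Index $I$ gives the third. The last $\min\{I,\lfloor J^*/C\rfloor\}$ indices give the second. If this number is zero, the second term is already $O(d^2)$. □

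For comparison, solving Eq. (1) for $\zeta$ with $R=\kappa^{-1/2}$ gives a drift term of order $R\sqrt{\beta\rho\psi/N}$. For $\rho$-Lipschitz losses one may take $\delta_i\le2\rho$, and then $\beta d^2\le8\rho\psi$. Up to constants, the middle term of Eq. (8) is thus smaller by a factor of at least $N^{c/2}$. It is exponentially smaller when $\eta\beta N$ is large.

The last term of Eq. (8) has no counterpart in Eq. (1). In fact, Eq. (1) needs a further condition, such as the one in [3, Lemma 2] that the auxiliary model ends every interval with gap at least $\zeta$. To see this, define the one-sided Huber function $h_K$ by

$$h_K(0)=0,\qquad h_K'(z)=\min\{\max\{z,0\},K\}.$$

Take $\eta=\beta=1$ and $\omega_0=-1$. Always select both of two equally weighted devices with losses $h_1(-z)+h_1(z)/2\pm z$. Let $N_i=1$ for $i<I$ and $N_I=2$. The model reaches $0$ in the first interval and moves to $1/4$ in the last. The final gap is $1/64$, whereas the right side of Eq. (1) tends to zero as $I\to\infty$.

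## 5 Tapered Scheduling of Local Iterations

Suppose that $I$ aggregations are available, $\eta=1/\beta$, and $\delta_i=\delta>0$. Long intervals remove the initial error, while short intervals at the end repair the drift of their predecessors. Define

$$T^*=\max\Big\{I,\ \frac{\beta D}{\delta}I^{(1-c)/2}\Big\},\qquad N=\frac{T^*}{I},\qquad N_i=\Big\lceil N^{\,1-(c/2)^{I+1-i}}\Big\rceil. \tag{9}$$

**Theorem 3.** *In this setting, every schedule with $I$ intervals has $G\gtrsim\beta D^2/(T^*)^c$. If $I\ge2\log_2\log_2(2+\beta D/\delta)$, the schedule in Eq. (9) has $G=O(\beta D^2/(T^*)^c)$.*

*Proof:* Rescale so that $\beta=1$.

*Lower bound.* Lemma 2 with index $0$ gives $G\gtrsim D^2/T^c$, which suffices if $T\le2T^*$. Otherwise $T>2I$. Since $d_i\ge\delta N_i/2$ whenever $N_i\ge2$, it follows that $\sum_{i\ge1}d_i\ge\delta T/4$.

Let $d_l^*$ be the $l$-th largest of $d_1,\dots,d_I$, and put $\Gamma=\max_ld_l^*l^{(1+c)/2}$. Then $\sum_{i\ge1}d_i=O(\Gamma I^{(1-c)/2})$. Apply Lemma 2 to the $l$ largest drifts, where $l$ attains $\Gamma$. This gives

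$$G\gtrsim\Gamma^2/T^c\gtrsim\delta^2T^{2-c}I^{c-1}\ge D^2/(T^*)^c.$$

*Upper bound.* If $N=1$, there is no drift and Eq. (4) suffices. Otherwise $\delta NI^{(1+c)/2}=D$. Put $n_j=N^{1-(c/2)^j}$, so that $n_0=1$ and $n_j^2=N^{2-c}n_{j-1}^c$.

Let $j_0$ be the number of $j\ge1$ with $n_j<N/2$. Each such $j$ satisfies $2^j<\log_2N$ and $n_{j+1}\ge\sqrt2\,n_j$. In particular, $j_0\le I/2$. Consider the term $i=I+1-j$ in Eq. (6).

- If $j\le j_0+1$, geometric growth gives $\Lambda_i=O(\delta n_j)$, and $S_i\ge n_{j-1}$.
- If $j=j_0+1+l$ with $l\ge1$, then $\Lambda_i=O(\delta Nl^{(1+c)/2})$ and $S_i\ge lN/2$. Also $S_i^{-c}-S_{i-1}^{-c}\le2N/S_i^{1+c}$.

In both cases the term is $O(\delta^2N^{2-c})$, so these terms sum to $O(D^2/(T^*)^c)$. Finally, $\Lambda_0=O(D)$ and $S_0\ge T^*/4$. Eq. (4) completes the proof. □

Tapering can change the exponent. Let $\epsilon=\delta/(\beta D)\to0$, with the smallest $I$ allowed in Theorem 3. Eq. (9) gives $G=\beta D^2\epsilon^{c+o(1)}$. By Eq. (8) with $R\to\infty$, every equal-length schedule has $G\ge\beta D^2\epsilon^{2c/(2+c)+o(1)}$.

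## 6 Discussion

The upper bounds hold for every selection rule that satisfies Eq. (2). The lower bounds use $\eta=1/\beta$, high dimension, and participants that hold a small fraction of the data. They also use the fact that Eq. (2) is imposed only at auxiliary points. Better rates are possible under stronger conditions. In particular, the full-participation results of [4]–[7] are not superseded.

When the drift bounds have many scales, a factor of up to $O(\log^2T)$ remains between the two sides of Theorem 2. Closing this gap is left open, as are the best dependence of the constants on $\xi$ and the effect of stochastic gradients. Fairness and radio constraints are not analyzed, although Eq. (4) can serve as the convergence constraint in a scheduling problem such as that of [1].

## 7 Conclusion

The accumulation of client drift under relative selection bias was studied for smooth convex FL. The final gap was bounded through Lorentz norms of the drifts, discounted by the remaining iterations. For $\eta=1/\beta$, this bound was shown to be nearly tight for every schedule, and it led to a schedule that is order-optimal under the conditions of Theorem 3.

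## Appendix A: Proof of Theorem 1

### A.1 Reduction to One Sequence

Divide the losses by $\beta$ and multiply $\eta$ by $\beta$. The iterates and the $d_i$ do not change, so assume $\beta=1$.

For Eq. (4), list $\omega^*$, all auxiliary points in order, and $\omega_I$ as $x_0,\dots,x_M$, where $M=T+1$. For Eq. (5), start the list at $x_0=\omega_j$, so that $M=S_j-1$. Write $g_t=\nabla F(x_t)$ and $\gamma_t=\|g_t\|$. Assumption 3 and Lemma 1 give

$$x_t=x_{t-1}-g_{t-1}-w_t,\qquad\|w_t\|\le\xi\gamma_{t-1}+ck_t\qquad(1\le t\le M), \tag{10}$$

where $k_t=d_i/c$ if $t=M+1-S_i$, and $k_t=0$ otherwise.

Let $L_n$ be the Lorentz norm of the last $n$ entries of $(k_t)$, with $L_0=0$, and put

$$\tilde B=\sum_{n=1}^M(L_n^2-L_{n-1}^2)\,n^{-c}.$$

For the two lists, $\tilde B$ equals $B_0/c^2$ and $B_{j+1}/c^2$, respectively. Increasing $k_t$ preserves Eq. (10), and $\tilde B$ is continuous in $(k_t)$. We may therefore assume that all $k_t>0$.

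Put $y_t=x_t-g_t$ and $\phi_t=F(x_t)-\gamma_t^2/2$. A convex 1-smooth function satisfies

$$F(x_s)\ge F(x_t)+\langle g_t,x_s-x_t\rangle+\tfrac12\|g_s-g_t\|^2$$

by [22, Theorem 2.1.5]. Equivalently,

$$\phi_t-\phi_s\le\langle g_t,y_t-y_s\rangle. \tag{11}$$

Define $E(s,s)=0$ and, for $s<t$,

$$E(s,t)=\phi_t-\phi_s+\frac{\|y_t-y_s\|^2}{2(t-s)}.$$

By Cauchy–Schwarz, $E(s,t)\le E(s,u)+E(u,t)$ whenever $s\le u\le t$.

**Lemma 3.** *For $n=t-s\ge1$ and $0\le r<1$,*

$$\Big(1+\frac rn\Big)E(s,t)+\frac{1+r}2\gamma_t^2\le E(s,t-1)+\frac{\|w_t\|^2}{2(1-r)}.$$

*Proof:* Let $X=(y_t-y_s)/n$ and $Y=X+g_t$. The quadratic term of $E(s,t-1)$ is at least $\langle X,y_{t-1}-y_s\rangle-(n-1)\|X\|^2/2$, including when $n=1$. Since $y_{t-1}-y_t=g_t+w_t$, Eq. (11) gives

$$E(s,t)-E(s,t-1)\le-\tfrac12\|X\|^2-\langle Y,g_t+w_t\rangle=-\tfrac12(\|Y\|^2+\gamma_t^2)-\langle Y,w_t\rangle.$$

Eq. (11) also gives $E(s,t)/n\le(\|Y\|^2-\gamma_t^2)/2$. Add $r$ times this inequality, and maximize the right side over $Y$. □

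### A.2 Merging the Comparisons

Levels $\sigma_t$ and coefficients $b_t\in[1,1+c]$ are defined recursively from $\sigma_0=0$ and $b_0=1$. Write $\ell_{u,t}=\min_{u\le v\le t}\sigma_v$ and

$$\bar r_t=1-\xi^2/b_{t-1}\in[c^2,c].$$

Let $\sigma_t\ge k_t$ be the solution of

$$\sum_{u=1}^{t-1}(\ell_{u,t-1}^2-\sigma_t^2)_+=(1+\bar r_t)\,\sigma_t(\sigma_t-k_t). \tag{12}$$

It exists and is unique, because the left side is continuous and nonincreasing in $\sigma_t$, while the right side increases from zero to infinity.

Let $s_t$ be the largest $s<t$ with $\sigma_s\le\sigma_t$, and set

$$n_t=t-s_t,\qquad r_t=\bar r_t\Big(1-\frac{k_t}{\sigma_t}\Big),\qquad b_t=\frac{1+r_t}{1+r_t/n_t}\in[1,1+c].$$

The positive terms on the left of Eq. (12) are exactly those with $s_t<u<t$.

Call $t$ *rising* if $\sigma_t\ge\sigma_{t-1}$, and *falling* otherwise. At a rising index, $\sigma_t=k_t$, $n_t=1$, $r_t=0$, and $b_t=1$. Call $s<t$ a *base* of $t$ if $\sigma_s\le\sigma_u$ for all $s<u\le t$. Index $0$ is a base of every $t\ge1$.

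**Lemma 4.** *If $s$ is a base of $t$, then $F(x_t)-F(x_s)\le\sum_{u=s+1}^t\ell_{u,t}^2$.*

*Proof:* Since $b_t\ge1$, it suffices to prove by induction on $t$ that

$$E(s,t)+\frac{b_t}2\gamma_t^2\le\frac12\gamma_s^2+\sum_{u=s+1}^t\ell_{u,t}^2. \tag{13}$$

First let $s=s_t$. If $t$ is rising, use Lemma 3 with $r=0$, together with $\|w_t\|^2\le\gamma_{t-1}^2+k_t^2$.

If $t$ is falling, then $s$ is a base of $t-1$. Put $\varepsilon=\bar r_tk_t/\sigma_t$, so that $1-r_t=\xi^2/b_{t-1}+\varepsilon$. By Cauchy–Schwarz and $\bar r_t\ge c^2$,

$$\frac{\|w_t\|^2}{2(1-r_t)}\le\frac{b_{t-1}}2\gamma_{t-1}^2+\frac{c^2k_t^2}{2\varepsilon}\le\frac{b_{t-1}}2\gamma_{t-1}^2+k_t\sigma_t.$$

Lemma 3, the induction hypothesis, and Eq. (12) now yield

$$\begin{aligned}\Big(1+\frac{r_t}{n_t}\Big)\Big(E(s,t)+\frac{b_t}2\gamma_t^2\Big)&\le\frac{\gamma_s^2}2+(n_t-1)\sigma_t^2+(1+\bar r_t)\sigma_t(\sigma_t-k_t)+k_t\sigma_t\\&=\frac{\gamma_s^2}2+(n_t+r_t)\sigma_t^2.\end{aligned}$$

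Division by $1+r_t/n_t$ proves Eq. (13), because $\ell_{u,t}=\sigma_t$ for $s_t<u\le t$.

Any other base $s$ of $t$ satisfies $s<s_t$ and is a base of $s_t$. Add Eq. (13) for $(s,s_t)$ and for $(s_t,t)$. Then use the subadditivity of $E$, the bound $b_{s_t}\ge1$, and the identity $\ell_{u,s_t}=\ell_{u,t}$ for $u\le s_t$. □

### A.3 Bounding the Levels

**Lemma 5.** *Let $q_u=k_u\sigma_u^{p-1}$. If $s$ is a base of $t$, then*

$$\sum_{u=s+1}^t\ell_{u,t}^p\le\frac9c\sum_{u=s+1}^tq_u.$$

*Proof:* Put

$$a_u=\sigma_u^p,\qquad\Delta_u=(a_{u-1}-a_u)_+,\qquad e_u=(1+c-b_u)a_u,\qquad P_u=\sum_{v=1}^u\ell_{v,u}^p.$$

The left side of the claim is $P_t-P_s$. At a rising index, $P_u-P_{u-1}=a_u=q_u$ and $e_u\le q_u$.

Let $u$ be falling. Since $c-\bar r_u=(1-c)(1+c-b_{u-1})/b_{u-1}$,

$$(c-\bar r_u)a_u\le(1-c)e_{u-1}. \tag{14}$$

For $\sigma_u\le\ell\le\sigma_{u-1}$, the mean value theorem and $p(1+c)=2$ give

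$$\ell^2-\sigma_u^2\le(1+c)a_{u-1}^c(\ell^p-a_u).$$

Hence Eq. (12) implies

$$\sum_{v=1}^{u-1}(\ell_{v,u-1}^p-a_u)_+\ge a_u\cdot\frac{1+\bar r_u}{1+c}\Big(1-\frac{k_u}{\sigma_u}\Big)\Big(\frac{a_u}{a_{u-1}}\Big)^c.$$

The left side equals $a_u-(P_u-P_{u-1})$. The three factors after $a_u$ lie in $[0,1]$, so their product is at least one minus the sum of their distances from one. With Eq. (14),

$$P_u-P_{u-1}\le(1-c)e_{u-1}+q_u+\Delta_u. \tag{15}$$

To control $e_u$, put $z=a_{u-1}/a_u>1$. Each positive term in Eq. (12) is at most $\sigma_u^2(z^{1+c}-1)$. Thus

$$\frac{1-k_u/\sigma_u}{n_u}\le\min\{1,z^2-1\}\le3(z-1),$$

which gives $a_u/n_u\le q_u+3\Delta_u$. Also $b_u\ge1+\bar r_u-k_u/\sigma_u-2/n_u$. Therefore

$$e_u\le(1-c)e_{u-1}+3q_u+6\Delta_u. \tag{16}$$

Now sum over $s<u\le t$, and write $Q=\sum q_u$. Index $s+1$ is rising. Every maximal run of falling indices thus follows a rising index $u$ in this range, and its total decrease is at most $a_u=q_u$. Hence $\sum\Delta_u\le Q$. Eq. (16) gives $\sum e_u\le9Q/c$. Eq. (15) then gives $P_t-P_s\le9(1-c)Q/c+2Q\le9Q/c$. □

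**Lemma 6.** *If $s$ is a base of $M$, then for every $\lambda>0$,*

$$\lambda\cdot\#\{u:s<u\le M,\ \sigma_u\ge\lambda\}^{1/p}\le\frac9cL_{M-s}.$$

*Proof:* Let $W$ be the supremum of the left side over $\lambda$. It is positive and finite. Split the counted indices into maximal runs. The index preceding a run is a base of its last index, so Lemma 5 gives $W^p\le(9/c)\sum_{u>s}q_u$.

The $l$-th largest of $\sigma_{s+1},\dots,\sigma_M$ is at most $Wl^{-1/p}$. Since $1-1/p=(1-c)/2$, the rearrangement inequality gives $\sum_{u>s}q_u\le W^{p-1}L_{M-s}$. Dividing by $W^{p-1}$ proves the claim. □

### A.4 Proof of Eq. (4)

Fix $u\ge1$, and let $s<u$ be the largest index with $\sigma_s<\ell_{u,M}$. All later levels are at least $\ell_{u,M}$. Lemma 6, with $n=M-s\ge M-u+1$, gives

$$\ell_{u,M}^2\le\frac{81L_n^2}{c^2n^{1+c}}\le\frac{81}{c^2}\sum_{l=1}^M\frac{L_l^2-L_{l-1}^2}{\max\{l,M-u+1\}^{1+c}}.$$

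Since $\sum_{v\ge1}\max\{l,v\}^{-1-c}\le2l^{-c}/c$, summation over $u$ yields

$$\sum_{u=1}^M\ell_{u,M}^2\le\frac{162}{c^3}\tilde B. \tag{17}$$

Lemma 4 with $(s,t)=(0,M)$ proves Eq. (4).

### A.5 Proof of Eq. (5)

Let $\lambda=(9/c)L_M(2/M)^{1/p}$. Then $\lambda^2M\le324\tilde B/c^2$. By Lemma 6, at least $M/2$ indices $t\ge1$ satisfy $\sigma_t<\lambda$. Call them *low*.

At a low index $k_t<\lambda$, and Cauchy–Schwarz gives $\|w_t\|^2\le(1-c^2/2)\gamma_{t-1}^2+2\lambda^2$. By smoothness,

$$F(x_t)-F(x_{t-1})\le\tfrac12\big(\|w_t\|^2-\gamma_{t-1}^2\big)\le-\tfrac{c^2}4\gamma_{t-1}^2+\lambda^2. \tag{18}$$

Consider a maximal run $s+1,\dots,t$ of indices that are not low. If $t<M$, Lemma 4 and Eq. (12) at the low index $t+1$ give

$$F(x_t)-F(x_s)\le(t-s+2)\lambda^2\le3(t-s)\lambda^2.$$

If $t=M$, the increase is bounded by Lemma 4 and Eq. (17).

Charge each run its bound, and charge each low index $\lambda^2$. The total charge is at most

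$$3\lambda^2M+162\tilde B/c^3\le1134\tilde B/c^3.$$

Process the runs and low indices in order, and let $Z$ be the current gap minus the charges so far. Then $Z$ never increases and never exceeds the gap. If its final value is nonpositive, Eq. (5) follows.

Otherwise $Z$ is always positive. At a low index, convexity gives $\gamma_{t-1}\ge Z/R$, so Eq. (18) increases $1/Z$ by at least $c^2/(4R^2)$. The final value of $Z$ is therefore at most $8R^2/(c^2M)$. Adding the charges proves Eq. (5). □

## Appendix B: Proof of Lemma 2

Assume $\beta=\eta=1$. The system is first built in a Hilbert space and then restricted to finite dimension.

### B.1 A Slowly Decaying Component

For $\theta\in(0,1)$, put

$$\nu_j=\prod_{u=1}^j\frac u{u-\theta}\asymp j^\theta,\qquad\mu_j=\frac1{j(j-1)\nu_j}\quad(j\ge2).$$

Only $\theta=c$ and $\theta=c':=(1+c)/2$ will be used. For integers $a\ge1$,

$$\sum_{j>a}\mu_j\nu_j=\frac1a,\qquad\sum_{j>a}\mu_j\nu_j^2=\frac{\nu_a}{(1-\theta)a},\qquad\sum_{j>a}\mu_j\ge\frac1{(1+\theta)(a+1)\nu_a}. \tag{19}$$

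These follow by telescoping $1/j$, $\nu_j/j$, and $1/((j+1)\nu_j)$, respectively, using $j\nu_{j-1}=(j-\theta)\nu_j$.

Give sequences $(x(j))_{j\ge2}$ the inner product $\sum_j\mu_jx(j)x'(j)$, and define

$$f(x)=\sum_j\mu_jh_1(x(j)).$$

This function is convex, 1-smooth, Lipschitz, and minimized at zero. Its gradient has coordinates $h_1'(x(j))$.

Let $\mathbf 1_a$ be the indicator of $\{j>a\}$. Define the *component of age $a$* and its step by

$$X_a(j)=a\Big(\frac{\nu_j}{\nu_a}-1\Big)_+,\qquad V_a=X_a-X_{a+1}=\Big(1-(1-\theta)\frac{\nu}{\nu_a}\Big)\mathbf 1_a.$$

Eq. (19) gives $\langle\nu,V_b\rangle=0$, and hence $\|V_b\|^2=\langle\mathbf 1_b,V_b\rangle$. For $a\le b$, it follows that

$$\langle V_a,V_b\rangle=\|V_b\|^2,\qquad\langle-X_a,V_b\rangle=a\|V_b\|^2. \tag{20}$$

Eq. (19) also gives

$$\|V_a-\mathbf 1_a\|^2=\frac{1-\theta}{a\nu_a}\le(1-\theta^2)\Big(1+\frac1a\Big)\|\mathbf 1_a\|^2. \tag{21}$$

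Moreover,

$$\|X_a\|^2=O(a^{1-\theta}),\qquad f(X_a)\gtrsim a^{-\theta}. \tag{22}$$

The first estimate follows from Eq. (19). For the second, $X_a(j)\ge a$ when $j\ge Ca$, and these indices have total weight $\gtrsim a^{-1-\theta}$.

Let $x$ be a finite sum of components whose smallest age is $a\ge\lceil2/\theta\rceil$. Then $x(j)=0$ for $j\le a$. Since $\nu_j/\nu_a\ge1+\theta(j-a)/j$, we have $x(j)\ge1$ for $j\ge a+\lceil2/\theta\rceil$.

Thus $\nabla f(x)$ differs from $\mathbf 1_a$ on only $O(1)$ coordinates. Each has weight $O(a^{-2-\theta})$, and $V_a$ is bounded on them. By Eq. (21), for large $a$,

$$\|\nabla f(x)-V_a\|^2\le(1-\theta^2)\|\nabla f(x)\|^2+O(a^{-2-\theta}),\qquad\|\nabla f(x)\|^2\asymp a^{-1-\theta}.$$

From now on, $f$, $X_a$, and $V_a$ denote the direct sums of the constructions for $\theta=c$ and $\theta=c'$. Eq. (20) remains valid, and Eq. (22) holds with $\theta=c$.

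Relative to $\xi^2=1-c^2$, the second summand provides a margin of order $a^{-1-c'}$. This exceeds both remainder terms for large $a$. Hence there is an integer $A=A(\xi)$ such that

$$\|\nabla f(x)-V_a\|<\xi\|\nabla f(x)\| \tag{23}$$

for every finite sum of components with smallest age $a\ge A$.

### B.2 The Trajectory

Fix $K=K(\xi)$ with $\xi K>\|X_A\|+\sup_x\|\nabla f(x)\|$. Replacing every loss $P$ by $\lambda^2P(\cdot/\lambda)$ multiplies distances and divergences by $\lambda$, and gaps by $\lambda^2$. We may therefore assume $d=4K$.

Let $\mathcal J=\{i_1,\dots,i_J\}$. For each $i\in\mathcal J$, add an orthogonal coordinate $z_i$ with unit vector $\mathbf e_i$. Put

$$F^0=f+\sum_{i\in\mathcal J}h_K(z_i).$$

Start from $K\mathbf e_0$ if $0\in\mathcal J$, and from zero otherwise. In both cases the initial distance to zero is at most $D$. In interval $i$, the following trajectory is prescribed.

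1. If $i-1\in\mathcal J$, the first auxiliary step subtracts $K\mathbf e_{i-1}-X_A$. This resets $z_{i-1}$ from $K$ to zero and creates a component of age $A$.
2. Every other auxiliary step subtracts $V_a$, where $a$ is the smallest current age. One youngest component thus ages by one. If there is no component, the step is zero.
3. If $i\in\mathcal J$, aggregation adds the drift $K\mathbf e_i$.

With $F^0$ in place of $F$, Eq. (2) holds strictly in rule 1 by the choice of $K$. It holds strictly for the nonzero steps in rule 2 by Eq. (23). Zero steps occur only at the origin.

### B.3 Realization by Convex Devices

Let $u_0,\dots,u_{N_i-1}$ be the vectors subtracted in interval $i$, and put $u_{N_i}=0$. The ages used in rule 2 are nondecreasing within an interval. By Eq. (20),

$$\langle u_s,u_t\rangle=\|u_t\|^2\quad(1\le s\le t),\qquad\langle u_0,u_t\rangle=\alpha\|u_t\|^2\quad(t\ge1),$$

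where $\alpha=A$ if rule 1 applies, and $\alpha=1$ otherwise.

Hence $u_0-\alpha u_1$ and the differences $u_t-u_{t+1}$, $t\ge1$, are pairwise orthogonal. Normalize the nonzero ones to form coordinate axes. On each axis, the step coordinates satisfy $\tau_0\ge\tau_1\ge\dots\ge0$, and the positions satisfy $\chi_{t+1}=\chi_t-\tau_t$.

Interpolate the points $(\chi_t,\tau_t)$ linearly, and extend by constants on both sides. Every segment has slope $(\tau_t-\tau_{t+1})/\tau_t\in[0,1]$; if $\tau_t=0$, the two points coincide. The interpolant is therefore the derivative of a convex, 1-smooth, Lipschitz function. Summing over the axes gives a function $\Phi_i$ with the same properties, whose gradient steps are exactly $u_0,\dots,u_{N_i-1}$.

If $i\notin\mathcal J$, select one device with loss $\Phi_i$. If $i\in\mathcal J$, then $d_i>0$ forces $N_i\ge2$, and $\Phi_i$ does not depend on $z_i$. Select two equally weighted devices with losses

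$$\Phi_i+h_{\delta'}(-z_i)\pm\delta'z_i,\qquad\delta'=\frac{2K}{N_i-1}\le\frac{d_i}{N_i}\le\delta_i.$$

Their divergence is $\delta'$, and the auxiliary model keeps $z_i=0$. The two local models end at $z_i=-\delta'$ and $z_i=N_i\delta'$. Their average is $K$, as rule 3 requires.

It remains to make the global loss an average of device losses. For each participant loss $P$, add an unselected device with loss $P(-\,\cdot\,)$. Let all these devices share a small rational fraction $\varepsilon$ of the data equally. Give the remaining data to an unselected device with loss $F^0$.

Then $F$ is $(1-\varepsilon)F^0$ plus $\varepsilon$ times an even convex function. Hence $\omega^*=0$ is a minimizer, and $F-F(0)\ge(1-\varepsilon)F^0$. The trajectory does not depend on $\varepsilon$. For sufficiently small $\varepsilon\le1/2$, the finitely many strict inequalities in Eq. (2) persist. At auxiliary points equal to the origin, both gradients vanish.

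Finally, restrict all losses to the span of the finitely many iterates and of all device gradients at those iterates. This gives a finite-dimensional system with the same trajectory and gap.

### B.4 The Final Gap and the Radius

Let $a_l$ be the final age of the component created from index $i_l$. If $i_1=I$, no component is created from that index, but $z_I=K$ contributes $K^2/2$ to $F^0$. In that case set $a_1=1$.

The components have nonnegative coordinates, and $h_1$ is superadditive on $[0,\infty)$. Eq. (22) therefore gives

$$F^0(\omega_I)\gtrsim\sum_{l=1}^Ja_l^{-c}.$$

Only one component ages per step, and $l\le S_{i_l}$. Hence

$$a_1+\dots+a_l\le lA+S_{i_l}\le(A+1)S_{i_l}. \tag{24}$$

Carleman's inequality [23] states that $\sum_l(x_1\cdots x_l)^{1/l}\le e\sum_lx_l$ for nonnegative $x_l$. Together with the arithmetic–geometric mean inequality and Eq. (24), it gives

$$e\sum_la_l^{-c}\ge\sum_l\Big(\frac l{a_1+\dots+a_l}\Big)^c\gtrsim\sum_l(l/S_{i_l})^c.$$

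This is the claimed gap.

At an auxiliary point, at most one coordinate $z_i$ is nonzero. By Eqs. (22) and (24) and concavity, the norm of that point is at most

$$K+C\sum_la_l^{(1-c)/2}=O\big(J^{(1+c)/2}S_{i_J}^{(1-c)/2}\big).$$

If $\mathcal J=\{I\}$, every auxiliary point is zero. Undoing the scaling completes the proof. □
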